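# EXACT STABILITY CONDITIONS FOR ALMOST SURE CONVERGENCE OF RECURSIVE CONDITIONAL MEAN ESTIMATES WITH POLYNOMIALLY DECREASING BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two recursive kernel estimates of a regression function between state components of a stochastic system are studied. The system is driven by independent noise, has a steady-state marginal law, and forgets its initial state uniformly, to accuracy $h$ within $L(h)$ steps. No mixing condition, density or continuity of the regression function is assumed. The response has a moment of order greater than one. The kernel on $\mathbb R^d$ is radial, nonincreasing, integrable and continuous at the origin, and the bandwidths $h_t$ are such that $t^\beta h_t$ is nonincreasing for some $\beta>0$. The estimate with unit weights is shown to be strongly consistent at almost every point, for all such systems, if and only if $\sum h_t^d=\infty$ and $\sum t^{-1}\exp(-\varepsilon t/L(h_t))<\infty$ for every $\varepsilon>0$. For the estimate with weights $h_t^{-d}$ and $h_t=h_1t^{-\gamma}$, $0<\gamma d<1$, the condition $\sum t^{-1}(L(h_t)/t)^{1/(\gamma d)}<\infty$ is sufficient. It is also necessary if the kernel has a finite moment of order $1/\gamma$.

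**Keywords:** Strong consistency, Recursive estimation, Nonparametric identification, Nonlinear systems, Stability, Settling time.

## 1. PROBLEM STATEMENT

Consider the discrete-time system

$$Z_t=\Xi(t;Z_{t-1},e_t),\qquad t\ge1, \tag{1}$$

whose state ranges over a Borel subset of a Euclidean space. The map $\Xi$ is measurable, and $Z_0,e_1,e_2,\dots$ are independent. Fix a nonincreasing sequence $\delta_l\to0$, $l\ge1$. The system is assumed to have the *stability modulus* $\delta$: any two trajectories started at the same time $s$ from arbitrary states, and driven by the same noise, satisfy

$$|Z_{s+l}-Z'_{s+l}|\le\delta_l,\qquad l\ge1. \tag{2}$$

The corresponding *settling time* is

$$L(h)=\min\{l\ge1:\delta_l\le h\}. \tag{3}$$

The observations are a subvector $X_t\in\mathbb R^d$ and a component $Y_t$ of $Z_t$. They are assumed to have a *steady-state law*, that of a pair $(X,Y)$. This means that, possibly on an enlarged probability space, there are pairs $(X_t^\circ,Y_t^\circ)$, each distributed as $(X,Y)$, with

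$$|(X_t,Y_t)-(X_t^\circ,Y_t^\circ)|\le\delta_t. \tag{4}$$

*Remark.* For a time-invariant system with identically distributed noise, (4) holds automatically for every initial state. Indeed, extend the noise to negative times and start the system from a fixed state at time $t-l$. By (2), the states reached at time $t$ form a Cauchy sequence in $l$. Its limit is within $\delta_t$ of $Z_t$, and the law of the limit does not depend on $t$.

Let $\mu$ be the law of $X$. The function to be estimated is $m(x)=\mathbf E\{Y\mid X=x\}$. Write $K_t=K((x-X_t)/h_t)$ and consider the recursion

$$R_t=R_{t-1}+w_tK_t,\qquad m_t(x)=m_{t-1}(x)+\frac{w_tK_t}{R_t}\bigl(Y_t-m_{t-1}(x)\bigr), \tag{5}$$

with $R_0=m_0(x)=0$ and $0/0=0$. Thus $m_n(x)=S_n/R_n$, where $S_n=\sum_{t\le n}w_tY_tK_t$. *Algorithm A* has $w_t=1$ (Ahmad and Lin, 1976). *Algorithm B* has $w_t=h_t^{-d}$ (Devroye and Wagner, 1980).

Throughout, the kernel satisfies

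$$K(u)=\varphi(|u|),\quad \varphi\ge0\text{ nonincreasing},\quad \varphi(0+)=\varphi(0)=1,\quad \int K(u)\,du<\infty, \tag{6}$$

and the positive bandwidths satisfy

$$t^\beta h_t\ \text{ is nonincreasing for some }\beta>0. \tag{7}$$

Condition (6) admits the window, triangular, parabolic, Gaussian and exponential kernels and, for $d=1$, the kernel $1/(1+u^2)$.

An algorithm is called *universally consistent for* $\delta$ if

$$\mathbf P\{m_n(x)\to m(x)\}=1\quad\text{for }\mu\text{-almost all }x \tag{8}$$

for every system satisfying (1), (2) and (4) with $\mathbf E|Y|^q<\infty$ for some $q>1$. The problem is to determine the moduli and bandwidths for which this holds.

## 2. MAIN RESULT

The starting point is the theorem of Chernyshov on Algorithms A and B for $d=1$. It concerns bounded exponentially stable systems. When the stability constant is uniform over the state set, this is the case of geometrically decreasing $\delta_l$. The theorem uses no mixing condition, but it requires $h_t\to h>0$. Its limit is the smoothed function

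$$\Phi_h(x)=\frac{\mathbf E\,YK((x-X)/h)}{\mathbf E\,K((x-X)/h)},$$

which in general differs from $m(x)$.

For vanishing bandwidths and independent observations, a distribution-free theory is available. Greblicki and Pawlak (1987) gave necessary and sufficient conditions for Algorithm A, which for monotone bandwidths read $h_t\to0$ and $\sum h_t^d=\infty$. Walk (2001) obtained strong pointwise consistency, for suitable kernels, with a merely integrable response.

One line of work on dependent observations uses mixing; see Roussas and Tran (1992), Walk (2010), and Lovas and Tukora (2026). Schafgans and Zinde-Walsh (2026) allow singular design distributions, under polynomial strong mixing, a Hölder condition on $m$ and a bound on joint small-ball probabilities.

A second line replaces mixing by other assumptions. Bierens (1983) and Andrews (1995) use finite-memory approximations together with densities and regularity conditions. Huang, Chen and Wu (2014) obtain almost sure results for recursive estimates through predictive dependence measures, which involve conditional densities. Yakowitz et al. (1999) cover all stationary ergodic sequences, with a different estimate and a known Lipschitz constant for $m$. Under ergodicity alone no estimate is always consistent (Nobel, 1999).

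A stable system need not be mixing and need not have a density. For example, $X_t=(X_{t-1}+e_t)/3$ with Bernoulli noise has a singular steady-state law and is not strongly mixing (Andrews, 1984). The following theorems control the dependence through the settling time alone.

**Theorem 1.** *Let (6) and (7) hold. Algorithm A is universally consistent for $\delta$ if and only if*

$$\sum_{t\ge1}h_t^d=\infty \tag{9}$$

*and*

$$\sum_{t\ge1}\frac1t\exp\Bigl(-\frac{\varepsilon t}{L(h_t)}\Bigr)<\infty\quad\text{for every }\varepsilon>0. \tag{10}$$

*If $K$ has bounded support, then (9) and (10) imply (8) also when only $\mathbf E|Y|<\infty$.*

**Theorem 2.** *Let (6) hold and let $h_t=h_1t^{-\gamma}$ with $0<\gamma<1/d$. Algorithm B is universally consistent for $\delta$ if*

$$\sum_{t\ge1}\frac1t\Bigl(\frac{L(h_t)}t\Bigr)^{1/(\gamma d)}<\infty. \tag{11}$$

*If $\int|u|^{1/\gamma}K(u)\,du<\infty$, condition (11) is also necessary.*

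The counterexamples proving necessity are time-invariant, stationary and bounded, with $|Y|=1$ and $m\equiv0$. For them, convergence fails with positive probability at $\mu$-almost every point.

Condition (10) holds if $L(h_t)=o(t/\log\log t)$. It fails if $L(h_t)\ge ct/\log\log t$ for some $c>0$ and all large $t$. For $h_t=h_1t^{-\gamma}$, $0<\gamma<1/d$, and a kernel with the moment required in Theorem 2, universal consistency is decided as follows.

| Modulus $\delta_l$ | Algorithm A | Algorithm B |
|---|---|---|
| geometrically decreasing | always | always |
| of order $l^{-a}$ | iff $a>\gamma$ | iff $a>\gamma$ |
| of order $(l\log^p l)^{-\gamma}$ | iff $p>0$ | iff $p>\gamma d$ |

Thus, for these kernels and bandwidths, the limit $\Phi_h$ in Chernyshov's theorem is replaced by $m$ itself, boundedness is dropped, and exponential stability is relaxed to the exact requirement on $\delta$. The last row shows that the two algorithms are not equivalent.

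The idea of the proof is as follows. Given the state at time $t-l$, the chance that $X_t$ falls within $h$ of $x$ is at most the $\mu$-measure of a ball of radius of order $h+\delta_l$. This bounds the clusters of visits to the window by quantities already accumulated in the mean of the denominator, so no density is needed. The moment argument of Khasminskii (1959) converts the bound into an exponential inequality. The resulting series is of the type appearing in Prokhorov's strong law (Prokhorov, 1959). For necessity, the digits of $X_t$ are tied to $Y_t$ through slowly changing registers. Hiding slow dependence at fine scales is an idea familiar from counterexamples for ergodic data (Györfi and Lugosi, 1992; Nobel, 1999). The published results used in the proofs are stated in the Appendix.

## 3. PROOF OF THE THEOREMS

### 3.1. Preliminaries

A constant factor in the weights cancels. Hence take $w_t=t^\alpha$, with $\alpha=0$ in Theorem 1 and $\alpha=\gamma d\in(0,1)$ in Theorem 2. Put

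$$L_k=L(h_{2^k}),\qquad a_k=L_k/2^k,\qquad k\ge0.$$

For $2^k\le t<2^{k+1}$ one has $a_k/2\le L(h_t)/t\le2a_{k+1}$. Therefore (10) is equivalent to $\sum_ke^{-\varepsilon/a_k}<\infty$ for all $\varepsilon>0$, and (11) is equivalent to $\sum_ka_k^{1/\alpha}<\infty$. Each condition implies $a_k\to0$.

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on time indices but may depend on a fixed point $x$. Choose $r_0\in(0,1]$ with $\varphi(r_0)\ge1/2$.

If $Q$ runs over a grid of cubes of side $s\le H$, then, uniformly in $z$,

$$\sum_Q\sup_{v\in Q}K((v-z)/H)\le C(H/s)^d. \tag{12}$$

Indeed, each supremum is at most the mean over $Q$ of the integrable function $\varphi((|v-z|/H-\sqrt d)^+)$.

Let $\mathcal H$ be the countable family consisting of $1$, $1+y^+$, $1+y^-$ and their truncations at positive integer levels. Each $f\in\mathcal H$ is 1-Lipschitz and at least 1. For fixed $x$ and $f$, define

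$$g_h(v,y)=f(y)K((x-v)/h),\qquad F(h)=\mathbf Eg_h(X,Y),\qquad \kappa(h)=\mathbf EK((x-X)/h),$$

$$M_n^f=\sum_{t\le n}t^\alpha F(h_t),\qquad M_n=\sum_{t\le n}t^\alpha\kappa(h_t).$$

The functions $g_h$, $F$ and $\kappa$ are nondecreasing in $h$. When $g_h$ is applied to a state, it acts on the observed components.

**Lemma 1.** *(a) For each $\lambda\in(1,2]$ there is $\varepsilon\in(0,1]$ such that*

$$g_h(z)\le\lambda(1+|z-z'|)\,g_{\lambda h}(z')\quad\text{whenever }|z-z'|\le\varepsilon h. \tag{13}$$

*(b) For each $\lambda>1$ and each bounded nondecreasing $G\ge0$,*

$$\sum_{t\le n}t^\alpha G(\lambda h_t)\le\lambda^{2/\beta}\sum_{t\le n}t^\alpha G(h_t)+C. \tag{14}$$

*Proof.* (a) Take $r\in(0,1]$ with $\varphi(r)\ge1/\lambda$, and put $\varepsilon=(\lambda-1)r$. Let $|u-u'|\le\varepsilon$. If $|u'|\le\lambda r$, then $\lambda K(u'/\lambda)\ge1$. Otherwise $|u|\ge|u'|/\lambda$. In both cases $K(u)\le\lambda K(u'/\lambda)$. Also $f(y)\le(1+|y-y'|)f(y')$.

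(b) Put $\sigma=\lambda^{1/\beta}$, $\psi(s)=G(h_s)$ for $s\ge1$, and $\psi(0)=\sup G$. Let $v\in(t-1,t]$ and $s=\lfloor v/\sigma\rfloor$. Then $t\le\sigma(s+2)$, and $G(\lambda h_t)\le\psi(s)$ by (7). Integration over $v\in(0,n]$ bounds the left side of (14) by $\sigma^{1+\alpha}\sum_{s=0}^n(s+2)^\alpha\psi(s)$. Since $\alpha<1$, one has $\sigma^{1+\alpha}(s+2)^\alpha\le\sigma^2s^\alpha$ for large $s$. ∎

### 3.2. Sufficiency

Assume $\mathbf E|Y|<\infty$ and the conditions of one of the theorems. Fix $q\in(1,2]$, chosen so that $\mathbf E|Y|^q<\infty$ if this is possible. By (A1), for $\mu$-almost every $x$ the following hold for all $f\in\mathcal H$:

- $\kappa(h)\ge ch^d$ for $h\le1$;
- $F(h)/\kappa(h)\to\mathbf E\{f(Y)\mid X=x\}<\infty$ as $h\to0$;
- the same limit relation holds for $f^q$ whenever $f(Y)^q$ is integrable.

Only such $x$ are considered. Then $\kappa\le F\le C\kappa$ on $(0,\infty)$. Moreover $M_n\to\infty$, with $M_n\ge cn$ in Theorem 2, and

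$$M_n^f/M_n\to\mathbf E\{f(Y)\mid X=x\}. \tag{15}$$

Put $\kappa_i=\kappa(h_{2^i})$ and $A_k=\sum_{i=0}^k2^{(1+\alpha)i}\kappa_i$. Monotonicity gives

$$A_k/4\le M_n\le3A_k\quad\text{for }2^k<n\le2^{k+1}. \tag{16}$$

For an integer $b\ge0$ define

$$\pi_{ik}=\frac{2^{(1+\alpha)i}\kappa_i}{A_k},\qquad r_k^{(b)}=\sum_{i=0}^k\pi_{ik}\,a_{i+b}\,2^{\alpha(k-i)}.$$

Note that $\sum_{i\le k}\pi_{ik}=1$. The number $r_k^{(b)}$ will bound the relative weight of a cluster of visits. Let $J_j=\{k:2^j\le A_k<2^{j+1}\}$ and $r_j^*=\max_{k\in J_j}r_k^{(b)}$. A maximum over an empty set is 0, and $e^{-c/0}=0$.

**Lemma 2.** *For $\mu$-almost every $x$, all $b$ and all $c>0$, one has $\sum_j\exp(-c/r_j^*)<\infty$.*

*Proof.* First let $\alpha=0$, and put $a_j^*=\max_{i\in J_j}a_{i+b}$. For $k\in J_j$, the weights $\pi_{ik}$ with $i\in J_{j-s}$ sum to at most $2^{1-s}$. Hence

$$r_j^*\le2\sum_{s\ge0}2^{-s}a_{j-s}^*\le8\max_{s\ge0}\frac{a_{j-s}^*}{s+1}.$$

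The numbers $\vartheta_j=\exp(-c/(8a_j^*))$ are less than 1, and they are summable by (10). Consequently

$$\sum_je^{-c/r_j^*}\le\sum_j\sum_{s\ge0}\vartheta_j^{s+1}<\infty.$$

Now let $\alpha=\gamma d$, and regard $\kappa$ as a function of $x$ as well. If $x$ lies in a cube $Q$ of diameter $r_0h$, then $\kappa(h)\ge\mu(Q)/2$. By (12), for $H\ge h$ and every $z$,

$$\int\frac{K((x-z)/H)}{\kappa(h)}\,\mu(dx)\le C(H/h)^d.$$

Integration in $z$ gives $\int(\kappa_i/\kappa_k)\,d\mu\le C2^{\alpha(k-i)}$ for $i\le k$. Since $A_k\ge2^{(1+\alpha)k}\kappa_k$, it follows that $\int\pi_{ik}\,d\mu\le C2^{-(k-i)}$.

If $r_k^{(b)}>v$, the terms with $a_{i+b}2^{\alpha(k-i)}>v/2$ contribute more than $v/2$ to $r_k^{(b)}$. Markov's inequality therefore yields

$$\sum_k\mu\{r_k^{(b)}>v\}\le\frac Cv\sum_ia_{i+b}\sum_{s\ge0:\ 2^{\alpha s}>v/(2a_{i+b})}2^{-(1-\alpha)s}\le Cv^{-1/\alpha}\sum_ia_{i+b}^{1/\alpha}.$$

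By (11),

$$\int\sum_ke^{-c/r_k^{(b)}}d\mu\le C\int_0^\infty v^{-2-1/\alpha}e^{-c/v}\,dv<\infty.$$

It remains to let $c$ range over the positive rationals. ∎

Discard the exceptional set of Lemma 2. Put

$$\mathcal F_t=\sigma(Z_0,e_1,\dots,e_t),\qquad \xi_t=t^\alpha g_{h_t}(Z_t),\qquad \zeta_t=\mathbf E\{\xi_t\mid\mathcal F_{t-1}\}.$$

**Lemma 3.** *For every $f\in\mathcal H$, $\sum_{t\le n}\zeta_t/M_n^f\to1$ with probability 1.*

*Proof. Step 1: finite memory.* Fix $\lambda\in(1,2]$, take $\varepsilon$ from Lemma 1, and choose an integer $p$ with $2^{\beta p}\ge8/\varepsilon$. Call $(2^k,2^{k+1}]$ the $k$-th range, and put $\ell_k=L_{k+p+1}$. By (7), $\delta_{\ell_k}\le\varepsilon h_t/8$ on this range. For large $k$ one has $k\ge p$, $\ell_k\le2^{k-1}$ and $h_{2^k}\le\lambda-1$. The finitely many earlier ranges are omitted from the sums below.

For $1\le l\le t$, let $Z_t^l$ be the state at time $t$ after a restart from a fixed state at time $t-l$. It is a function of $e_{t-l+1},\dots,e_t$. It lies within $\delta_l$ of $Z_t$ and of each $Z_t^{l'}$ with $l'\ge l$. Its observed part lies within $2\delta_l$ of $(X_t^\circ,Y_t^\circ)$.

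On the $k$-th range define

$$\zeta_t^\pm=t^\alpha\,\mathbf E\{g_{\lambda^{\pm1}h_t}(Z_t^{\ell_k})\mid\mathcal F_{t-1}\}.$$

These are functions of $e_{t-\ell_k+1},\dots,e_{t-1}$, and $0\le\zeta_t^-\le\zeta_t^+$. Inequality (13) gives

$$\lambda^{-2}\zeta_t^-\le\zeta_t\le\lambda^2\zeta_t^+. \tag{17}$$

It also gives $\mathbf E\zeta_t^+\le\lambda^2t^\alpha F(\lambda^2h_t)$ and $\mathbf E\zeta_t^-\ge\lambda^{-2}t^\alpha F(\lambda^{-2}h_t)$. Hence, by (14),

$$\lambda^{-2-4/\beta}M_n^f-C\le\sum_{t\le n}\mathbf E\zeta_t^\pm\le\lambda^{2+4/\beta}M_n^f+C. \tag{18}$$

*Step 2: clusters.* Let $t$ lie in the $k$-th range, let $1\le l\le\ell_k$, and put $H=\max(2h_t,2\delta_l/\varepsilon)$. The variable $Z_t^l$ is independent of $\mathcal F_{t-l}$. Two applications of (13) give

$$\mathbf E\{\zeta_t^\pm\mid\mathcal F_{t-l}\}\le Ct^\alpha\,\mathbf Eg_{2H}(Z_t^l)\le Ct^\alpha F(4H)\le C2^{\alpha k}\kappa(4H).$$

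If $p\le i\le k$ and $l\ge L_i$, then $4H\le2^{\beta p}h_{2^i}\le h_{2^{i-p}}$, so $\kappa(4H)\le\kappa_{i-p}$. For $l<L_p$ use $\kappa\le1$. These bounds do not depend on $t$. With $b=2p+1$, their sum over $l\le\ell_k$ is at most

$$L_p+\sum_{i=p}^{k-1}L_{i+1}\kappa_{i-p}+L_{k+p+1}\kappa_{k-p}\le C\sum_{i=0}^ka_{i+b}2^i\kappa_i.$$

Thus, for any block $I$ of at most $\ell_k$ consecutive times in the $k$-th range and any $s\in I$,

$$\mathbf E\Bigl\{\sum_{t\in I,\,t\ge s}\zeta_t^\pm\Bigm|\mathcal F_{s-1}\Bigr\}\le B_k:=C2^{\alpha k}\sum_{i=0}^ka_{i+b}2^i\kappa_i=CA_kr_k^{(b)}. \tag{19}$$

The sequence $B_k$ is nondecreasing.

*Step 3: an exponential inequality.* Fix a sign and let $T=\sum_{t\in I}\zeta_t^\pm$. For every integer $\nu\ge1$,

$$T^\nu\le\nu!\sum_{t_1\le\dots\le t_\nu}\zeta_{t_1}^\pm\cdots\zeta_{t_\nu}^\pm.$$

Since $\zeta_t^\pm$ is $\mathcal F_{t-1}$-measurable, successive conditioning with (19) gives $\mathbf ET^\nu\le\nu!\,B_k^{\nu-1}\mathbf ET$. Expanding the exponential, one obtains

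$$\mathbf Ee^{\theta(T-\mathbf ET)}\le\exp(2\theta^2B_k\mathbf ET)\quad\text{for }|\theta|\le1/(2B_k).$$

Let $n$ lie in the $k$-th range. For each $i\le k$, cut the times $t\le n$ of the $i$-th range into consecutive blocks of length $\ell_i$, the last one possibly shorter. Sort the blocks into four classes, according to the parity of $i$ and the parity of the block's position in its range. Because $\ell_i\le2^{i-1}$, different blocks of one class depend on disjoint sets of noise variables. Their sums are therefore independent.

By (18), each class has total mean at most $CM_n$. Apply Chernoff's bound to each class, with $|\theta|$ a small multiple of $1/B_k$. For every $\eta>0$ this gives $c,c'>0$ such that

$$\mathbf P\Bigl\{\Bigl|\sum_{t\le n}(\zeta_t^\pm-\mathbf E\zeta_t^\pm)\Bigr|>\eta M_n\Bigr\}\le8e^{-c'M_n/B_k}\le8e^{-c/r_k^{(b)}}. \tag{20}$$

*Step 4: interpolation.* This step follows Etemadi (1981). Let $n_i$ be the first $n$ with $M_n^f\ge\lambda^i$. Since $F(h_t)$ is nonincreasing, $M_{n+1}^f/M_n^f\to1$, and so $M_{n_i}^f/\lambda^i\to1$. By (16), the number of $i$ for which the range index of $n_i$ lies in $J_j$ is bounded uniformly in $j$. Lemma 2 then shows that the probabilities (20) are summable along $n_i$.

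Apply the Borel–Cantelli lemma, (17) and (18) along $n_i$, and use $\zeta_t\ge0$ between consecutive $n_i$. With probability 1, all limit points of $\sum_{t\le n}\zeta_t/M_n^f$ lie in $[\lambda^{-5-4/\beta},\lambda^{5+4/\beta}]$. Let $\lambda\downarrow1$ along a sequence. ∎

*Completion when $\mathbf E|Y|^q<\infty$.* Let $f\in\mathcal H$ satisfy $\mathbf Ef(Y)^q<\infty$. Step 1 shows that $\delta_t\le\varepsilon h_t$ for large $t$. By (4) and (13) with $\lambda=2$, it follows that $\mathbf E\xi_t^q\le Ct^{\alpha q}\kappa(2h_t)$.

Put $M_n'=\sum_{t\le n}t^\alpha\kappa(2h_t)$. By (14), $M_n\le M_n'\le CM_n$. In both theorems $t^\alpha\le CM_t^\alpha$. Hence

$$\sum_t\frac{\mathbf E\xi_t^q}{M_t^q}\le C\sum_t\frac{M_t'-M_{t-1}'}{(M_t')^{1+(q-1)(1-\alpha)}}<\infty.$$

By (A2), $\sum_{t\le n}(\xi_t-\zeta_t)=o(M_n)$ almost surely. Lemma 3 and (15) now give

$$\frac1{M_n}\sum_{t\le n}\xi_t\to\mathbf E\{f(Y)\mid X=x\}\quad\text{almost surely}. \tag{21}$$

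Taking $f=1$, $1+y^+$ and $1+y^-$ yields $R_n/M_n\to1$ and $S_n/M_n\to m(x)$. This proves (8).

*Completion when only $\mathbf E|Y|<\infty$.* Let $\alpha=0$, and let $K$ vanish for $|u|>\varrho-1$. The argument adapts the truncation and covering method used for independent data by Walk (2001). Let $B(x,r)$ denote the closed ball, and put $Q_t(x)=\sum_{s\le t}\mu(B(x,\varrho h_s))$. For all $z$ and all $y>0$,

$$\sum_t\mu\{x:|x-z|\le\varrho h_t,\ Q_t(x)\le y\}\le C_d\,y. \tag{22}$$

To see this, cover $\mathbb R^d$ by $C_d$ cones with vertex $z$ and angular diameter at most $\pi/3$. Let $E_t$ be the part of the $t$-th set in one cone. If $x\in E_T$, then $E_s\subset B(x,\varrho h_s)$ for every $s\le T$. Hence $\sum_{s\le T}\mu(E_s)\le Q_T(x)\le y$, which gives (22).

Since $\min(1,y^2/Q^2)=\int_0^1\mathbf 1\{Q\le y/\sqrt v\}\,dv$, inequality (22) implies

$$\int\sum_t\mathbf E\Bigl[\min\Bigl(1,\frac{f(Y)^2}{Q_t(x)^2}\Bigr)\mathbf 1\{|X-x|\le\varrho h_t\}\Bigr]\mu(dx)\le2C_d\,\mathbf Ef(Y).$$

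For large $t$, $\xi_t\le2f(Y_t^\circ)\mathbf 1\{|X_t^\circ-x|\le\varrho h_t\}$. Also $Q_t(x)\le2\sum_{s\le t}\kappa(\varrho h_s/r_0)\le CM_t$ by (14). Thus $\sum_t\mathbf E\min(1,\xi_t^2/M_t^2)<\infty$ for $\mu$-almost all $x$.

Consequently $\xi_t'=\xi_t\mathbf 1\{\xi_t\le M_t\}$ almost surely equals $\xi_t$ for large $t$, and (A2) applies to $\xi'_t$ with exponent 2. Since $\mathbf E\{\xi_t'\mid\mathcal F_{t-1}\}\le\zeta_t$, the upper limit of the left side of (21) is at most its right side. For the lower limit, apply (21) to the bounded functions $\min(f,i)$ and let $i\to\infty$. So (21) holds again, and (8) follows. ∎

*Remark.* For Algorithm A, Lemma 2 needs no exceptional set. If $Y$ is bounded and (10) holds, the proof applies at *every* $x$ with $\sum\kappa(h_t)=\infty$. At such a point it gives $m_n(x)\to\lim_{h\to0}\Phi_h(x)$ almost surely, whenever that limit exists.

### 3.3. Necessity of (9)

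Let $Z_t=(X_t,Y_t)$ be independent, with $X_t$ uniform on the unit cube and $Y_t$ an independent fair sign. This system satisfies (2) for every $\delta$. If (9) fails, then $\sum\mathbf EK_t<\infty$, so $S_n$ and $R_n$ have finite limits almost surely. For $x$ in the cube, $\mathbf P\{K_1>0\}>0$. On this event, given all the variables except $Y_1$, at most one value of $Y_1$ makes $\lim S_n=0$. Hence (8) fails.

### 3.4. A family of stable systems

The other two counterexamples share one construction. Take integers $n_j$, $j\ge1$, with $n_{j+1}\ge10^{1/\beta}n_j$, and integers $1\le\ell_j\le L(h_{n_j})$. Put $\rho_j=h_{n_j}/10$, so that $\rho_{j+1}\le\rho_j/10$.

*Register* $j$ stores the last $\ell_j$ terms of a two-sided sequence of independent, identically distributed symbols from a finite alphabet. Its output $D_j(t)\in\mathbb R^d$ is a function of its content, has a symmetric law, and satisfies $|D_j(t)|\le2$. Let $Y_t$ be independent fair signs. The sequence of signs and the symbol sequences of the registers are mutually independent. Define

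$$X_t=Y_t\sum_j\rho_jD_j(t). \tag{23}$$

By symmetry, $X_t$ is independent of $Y_t$. Hence $m\equiv0$, and $\mu$ is the law of $\sum_j\rho_jD_j(t)$.

To write this as a system (1), number the contents of register $j$ by $c_j\in\{0,\dots,\nu_j-1\}$. Choose $\tau_j>0$ with $\nu_j\tau_j\le\min(\rho_j,\tau_{j-1}/2)$, where $\tau_0=1$. The code $\omega=\sum_j\tau_jc_j$ is a homeomorphism of the set of all register contents onto a compact subset of $\mathbb R$. The new symbols and $Y_t$ can be coded in the same way by a bounded real variable $e_t$. Then $Z_t=(X_t,Y_t,\omega_t)$ is a stationary solution of a bounded time-invariant system (1).

After $l\ge1$ steps with common noise, two trajectories have the same $Y$ and the same content in every register with $\ell_j\le l$. If no other register remains, their states coincide. Otherwise let $i$ be the first index with $\ell_i>l$. The distance between the states is at most $5\sum_{j\ge i}\rho_j\le h_{n_i}$. This is less than $\delta_l$, because $l<L(h_{n_i})$. Thus (2) holds.

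Failure of convergence will be deduced from the inequality

$$|S_{n''}-S_{n'}|\le\bigl(|m_{n'}(x)|+|m_{n''}(x)|\bigr)R_n,\qquad n'<n''\le n. \tag{24}$$

### 3.5. Necessity of (10)

The argument covers every $\alpha\in[0,1)$. Suppose (10) fails. Then $\sum_ke^{-\theta/a_k}=\infty$ for some $\theta$ that is a negative power of two.

*The system.* Decreasing $\beta$ if necessary, assume $\beta\le1/2$. By (6), $\varphi(r)\le C_K/r$ for some $C_K\ge1$. Choose an integer $B$ with $25C_KB^{-\beta}\le1/800$. Then choose a power of two $\Lambda\ge\max(8,10^{1/\beta})$ with $(2B/\Lambda)^\beta\le r_0$.

The series diverges along some residue class of $k$ modulo $\log_2\Lambda$. Hence there is $n_0$, with $\theta n_0$ a positive integer, such that $n_j=n_0\Lambda^j$ satisfies

$$\sum_j\exp\bigl(-\theta n_j/L(h_{n_j})\bigr)=\infty.$$

Put $W_j=\theta n_j$, $\ell_j=\min(L(h_{n_j}),W_j)$ and $I_j=(Bn_j,Bn_j+W_j]$.

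Each symbol of register $j$ is blank with probability $2^{-1/\ell_j}$ and is a mark otherwise. Let $D_j(t)=1$ if all stored symbols are blank, and $D_j(t)=-1$ otherwise. These values are equally likely, and they are placed on the first coordinate axis.

The events $G_j=\{D_j(t)=1\text{ for all }t\in I_j\}$ are independent, and

$$\mathbf P(G_j)\ge2^{-1-W_j/\ell_j}\ge\tfrac14\exp\bigl(-\theta n_j/L(h_{n_j})\bigr).$$

Therefore $\sum_j\mathbf P(G_j)=\infty$.

*Kernel bounds.* Fix any $x=\sum_i\rho_i\sigma_i$ with $\sigma_i=\pm1$, and fix $j$. Let $H_t^i$ be the indicator that $Y_tD_s(t)=\sigma_s$ for all $s\le i$, with $H_t^0=1$. Then $\mathbf EH_t^i=2^{-i}$.

If $H_t^j=1$ and $t\le2Bn_j$, then $|X_t-x|\le h_{n_{j+1}}\le r_0h_t$, so $K_t\ge1/2$. If the first disagreement occurs at index $i$, then $|X_t-x|\ge\rho_i$. Thus $H_t^j=0$ implies

$$K_t\le O_t:=\sum_{i\le j}H_t^{i-1}\varphi(\rho_i/h_t).$$

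For $t\ge n_i$, condition (7) gives $\varphi(\rho_i/h_t)\le10C_K(n_i/t)^\beta$. For $t<n_i$ this bound is trivial. Since $n_i^\beta\le10^{i-j}n_j^\beta$,

$$\mathbf EO_t\le25C_K\,2^{-j}(n_j/t)^\beta. \tag{25}$$

*Counting visits.* Let $U=\sum_{t\in I_j}H_t^{j-1}\mathbf 1\{Y_t=\sigma_j\}$ and $u_j=\mathbf EU=W_j2^{-j}\ge1$. The outputs $D_i(s)$ and $D_i(t)$ are independent when $|t-s|\ge W_i$. So for $s\ne t$, the expected product of the two summands of $U$ is at most

$$4^{-j}\,2^{\#\{i<j:\ W_i>|t-s|\}}\le4^{-j}\Bigl(1+\sum_{i<j}2^{j-i}\mathbf 1\{|t-s|<W_i\}\Bigr).$$

It follows that

$$\mathbf EU^2\le u_j+u_j^2\Bigl(1+2\sum_{s\ge1}(2/\Lambda)^s\Bigr)\le3u_j^2.$$

By (A3), $\mathbf P\{U\ge u_j/2\}\ge1/12$.

By (25), $\mathbf E\sum_{t\in I_j}O_t\le u_j/800$, and $T=\sum_{t\le2Bn_j}(H_t^{j-1}+O_t)$ satisfies $\mathbf ET\le C_1u_j$ with $C_1$ independent of $j$. By Markov's inequality, the event

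$$E_j=\Bigl\{U\ge u_j/2,\ \ \sum_{t\in I_j}O_t\le u_j/16,\ \ T\le50C_1u_j\Bigr\}$$

has probability at least $1/12-2/50>1/25$. It does not involve register $j$, so it is independent of $G_j$.

*Conclusion.* Put $w=(Bn_j)^\alpha$. The weights on $I_j$ lie in $[w,2w]$. On $G_j$, the times $t\in I_j$ with $H_t^j=1$ are exactly those counted by $U$, and they all have $Y_t=\sigma_j$. Hence, on $G_j\cap E_j$,

$$\sigma_j\sum_{t\in I_j}t^\alpha Y_tK_t\ge\frac{wU}2-2w\sum_{t\in I_j}O_t\ge\frac{wu_j}8,\qquad R_{2Bn_j}\le2wT\le100C_1wu_j.$$

By (24), $|m_n(x)|\ge1/(1600C_1)$ for some $n\ge Bn_j$.

The events $G_j\cap E_j$ have probabilities at least $\mathbf P(G_j)/25$. The intersection of the $i$-th and $j$-th of them, $i\ne j$, has probability at most $\mathbf P(G_i)\mathbf P(G_j)$. By (A4), infinitely many of them occur with probability at least $1/625$. So (8) fails, and Theorem 1 is proved. ∎

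### 3.6. Necessity of (11)

Let $\alpha=\gamma d$ and $\beta=\gamma$, and suppose $\sum_ka_k^{1/\alpha}=\infty$. By Section 3.5 one may assume $a_k\to0$. Also $L_k\to\infty$, since otherwise the series would converge. In polar coordinates, the moment condition on $K$ gives

$$\int_0^\infty(1+v)^\alpha\varphi(cv^\gamma)\,dv<\infty\quad\text{for every }c>0. \tag{26}$$

*The system.* The $n_j$ will be powers of two. Given $n_j$, put

$$\ell_j=L(h_{n_j}),\qquad q_j=(\ell_j/n_j)^{1/\alpha},\qquad N_j=\lceil n_j/q_j\rceil,\qquad s_j=h_{3N_j}/\rho_j.$$

As $n_j\to\infty$, one has $\ell_j\to\infty$ and $q_j\to0$, and $s_j^d$ is of the exact order $\ell_j/n_j$. So for large $n_j$ one has $s_j\le1/4$, and the symmetric set

$$\mathcal V_j=\{u\in s_j\mathbb Z^d:1\le|u|\le2\}$$

has cardinality of the exact order $n_j/\ell_j$.

The indices $j$ are arranged in consecutive finite groups, each with $\sum q_j\in[1/4,1/2]$. The series $\sum a_k^{1/\alpha}$ diverges along some residue class of any given modulus, and its terms tend to zero. Hence the spacing required in Section 3.4 can be respected, and each group can start arbitrarily late once the earlier groups are fixed. Start the groups so late that, for every $j$,

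$$2\sum_{i\text{ in groups after that of }j}\rho_i\le r_0h_{3N_j}/2. \tag{27}$$

Finitely many further requirements of a late start appear below. Each depends only on the earlier groups.

A symbol of register $j$ is blank with probability $1-q_j/\ell_j$ and is otherwise uniform on $\mathcal V_j$. The output $D_j(t)$ is the most recent stored non-blank symbol, or 0 if there is none. Then $q_j/2\le\mathbf P\{D_j(t)\ne0\}\le q_j$, and a nonzero output is uniform on $\mathcal V_j$.

In each group, exactly one output is nonzero with probability at least $1/16$, and the groups are independent. Therefore $\mu$-almost every $x$ has, for infinitely many groups, a representation

$$x=y+\rho_ju+x',\qquad u\in\mathcal V_j,\quad |x'|\le r_0h_{3N_j}/2. \tag{28}$$

Here $j$ belongs to the group, and $y$ is one of the finitely many values of $\Gamma(t)$, the sum of $\rho_iD_i(t)$ over the earlier groups.

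Fix such a representation, with a group other than the first. Put $p=\mathbf P\{\Gamma(t)=y\}>0$, and let $\Delta$ be the least distance between distinct values of $\Gamma(t)$. The constants below do not depend on the group or on the representation.

*Distances.* For a late start, $Y_t\Gamma(t)\ne y$ implies $|X_t-x|\ge\Delta/2\ge\rho_j/2$.

Let $V(t)$ be the sum of $\rho_iD_i(t)$ over the indices $i\ne j$ of the present group. Considering its first nonzero term shows that either $|V(t)|\ge7\rho_j$ or $|V(t)|\le2\rho_j/9$. The later groups and $x'$ together change $X_t-x$ by at most $r_0h_{3N_j}\le\rho_j/4$. Consequently

$$|X_t-x|\ge\rho_j/2\quad\text{whenever }Y_tD_j(t)\in\{0,-u\}. \tag{29}$$

*The denominator.* Distinguish three cases: $Y_t\Gamma(t)\ne y$; $Y_t\Gamma(t)=y$ with $D_j(t)=0$; and $Y_t\Gamma(t)=y$ with $D_j(t)\ne0$. In the last case, average over $D_j(t)$ using (12). For $t\le3N_j$ this gives

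$$\mathbf EK_t\le\varphi\Bigl(\frac\Delta{2h_t}\Bigr)+p\,\varphi\Bigl(\frac{\rho_j}{2h_t}\Bigr)+Cp\,q_j\Bigl(\frac{h_t}{\rho_j}\Bigr)^d.$$

Multiply by $t^\alpha$ and sum over $t\le3N_j$.

- By (26), the first sum is bounded by a constant depending on $\Delta$. For a late start it is at most $pn_j^{1+\alpha}$.
- Since $\rho_j/(2h_t)=(t/n_j)^\gamma/20$, (26) bounds the second sum by $Cpn_j^{1+\alpha}$.
- The third sum is at most $Cpq_jN_jn_j^\alpha\le Cpn_j^{1+\alpha}$.

Thus

$$\mathbf ER_{3N_j}\le C_2\,p\,n_j^{1+\alpha}. \tag{30}$$

*A heavy cluster.* A new symbol of register $j$ equals $u$ with probability $q_j/(\ell_j\#\mathcal V_j)\ge c/N_j$. So with probability at least some $c_1>0$, this happens during $(N_j,2N_j]$. Let $\tau$ be the first such time. With conditional probability at least $1-q_j\ge1/2$, the next $\ell_j-1$ symbols are blank. Then $D_j(t)=u$ on $I=[\tau,\tau+\ell_j)\subset(N_j,3N_j]$.

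Condition on this event and on $\tau$. The signs and the other registers retain their laws. The sequence $(Y_t,\Gamma(t))$ is stationary, with a finite dependence range fixed by the earlier groups. By Chebyshev's inequality, for a late start, the set

$$\mathcal T=\{t\in I:Y_t=1,\ \Gamma(t)=y\}$$

has at least $p\ell_j/4$ elements with probability at least $1/2$.

The process $V$ is independent of $\mathcal T$, and $\mathbf P\{V(t)=0\}\ge1/2$. A variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. Hence, with conditional probability at least $1/3$, at least a quarter of the times in $\mathcal T$ have $V(t)=0$. At those times, (27) and (28) give $|X_t-x|\le r_0h_t$, so $Y_tK_t\ge1/2$.

At every $t\in I$ with $Y_t=-1$, inequality (29) gives $K_t\le\varphi(q_j^{-\gamma}/20)$. For a late start this is at most $p/200$. The weights on $I$ lie in $[N_j^\alpha,3N_j^\alpha]$, and $N_j^\alpha\ell_j\ge n_j^{1+\alpha}$. Therefore, with probability at least $c_1/12$,

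$$\sum_{t\in I}t^\alpha Y_tK_t\ge N_j^\alpha\ell_j\,p\Bigl(\frac1{32}-\frac3{200}\Bigr)\ge\frac{p\,n_j^{1+\alpha}}{64}.$$

By (30), $R_{3N_j}$ exceeds $24C_2pn_j^{1+\alpha}/c_1$ with probability at most $c_1/24$. Inequality (24) now gives a constant $c_2>0$ such that

$$\mathbf P\Bigl\{\sup_{n\ge N_j}|m_n(x)|\ge c_2\Bigr\}\ge c_1/24.$$

This holds for infinitely many $j$. Hence $\limsup|m_n(x)|\ge c_2$ with probability at least $c_1/24$, while $m(x)=0$. Theorem 2 is proved. ∎

## 4. CONCLUSIONS

For uniformly stable systems with a steady-state law and a response moment of order greater than one, strong consistency of the two recursive estimates has been characterized through the bandwidths and the settling time. The criterion for unit weights covers all kernels (6) and bandwidths (7). The criterion for the weights $h_t^{-d}$ covers power bandwidths with $0<\gamma d<1$, and its necessity requires a kernel moment of order $1/\gamma$. Where both criteria apply, unit weights tolerate strictly slower forgetting. Bandwidths violating (7) and systems that are stable only on average are outside the scope of these results.

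## APPENDIX. KNOWN RESULTS USED IN THE PROOFS

**(A1)** (Devroye, 1981; Greblicki, Krzyżak and Pawlak, 1984.) Let $X$ have any law $\mu$ on $\mathbb R^d$, and let $\mathbf E|W|<\infty$. Let $K(u)=\varphi(|u|)$, where $\varphi\ge0$ is bounded, nonincreasing, positive near zero, and $r^d\varphi(r)\to0$ as $r\to\infty$. Then, for $\mu$-almost all $x$,

$$\liminf_{h\to0}\frac{\mu(B(x,h))}{h^d}>0,\qquad \lim_{h\to0}\frac{\mathbf E\,WK((x-X)/h)}{\mathbf E\,K((x-X)/h)}=\mathbf E\{W\mid X=x\}.$$

These conditions on $\varphi$ follow from (6).

**(A2)** (Chow, 1965, with Kronecker's lemma.) Let $\xi_t$ be adapted to a filtration $\mathcal F_t$, let $0<M_t\uparrow\infty$ be constants, and let $1\le q\le2$. If $\sum_t\mathbf E|\xi_t|^q/M_t^q<\infty$, then

$$\frac1{M_n}\sum_{t\le n}\bigl(\xi_t-\mathbf E\{\xi_t\mid\mathcal F_{t-1}\}\bigr)\to0\quad\text{almost surely}.$$

**(A3)** (The Paley–Zygmund inequality.) If $U\ge0$ and $0<\mathbf EU^2<\infty$, then $\mathbf P\{U\ge\mathbf EU/2\}\ge(\mathbf EU)^2/(4\mathbf EU^2)$.

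**(A4)** (Kochen and Stone, 1964.) If $\sum_j\mathbf P(E_j)=\infty$, then

$$\mathbf P\{E_j\text{ infinitely often}\}\ge\limsup_{n\to\infty}\frac{\bigl(\sum_{j\le n}\mathbf P(E_j)\bigr)^2}{\sum_{i,j\le n}\mathbf P(E_i\cap E_j)}.$$

## REFERENCES

Ahmad, I.A. and P.E. Lin (1976). "Nonparametric sequential estimation of a multiple regression function", *Bull. Math. Statist.*, **17**, pp. 63-75.

Andrews, D.W.K. (1984). "Non-strong mixing autoregressive processes", *J. Appl. Probab.*, **21**, pp. 930-934.

Andrews, D.W.K. (1995). "Nonparametric kernel estimation for semiparametric models", *Econometric Theory*, **11**, pp. 560-596.

Bierens, H.J. (1983). "Uniform consistency of kernel estimators of a regression function under generalized conditions", *J. Amer. Statist. Assoc.*, **78**, pp. 699-707.

Chernyshov, K. "Almost sure convergence under estimating conditional mean based on dependent data", Institute of Control Sciences, Moscow.

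Chow, Y.S. (1965). "Local convergence of martingales and the law of large numbers", *Ann. Math. Statist.*, **36**, pp. 552-558.

Devroye, L. (1981). "On the almost everywhere convergence of nonparametric regression function estimates", *Ann. Statist.*, **9**, pp. 1310-1319.

Devroye, L. and T.J. Wagner (1980). "On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination", *Z. Wahrsch. Verw. Gebiete*, **51**, pp. 15-25.

Etemadi, N. (1981). "An elementary proof of the strong law of large numbers", *Z. Wahrsch. Verw. Gebiete*, **55**, pp. 119-122.

Greblicki, W., A. Krzyżak and M. Pawlak (1984). "Distribution-free pointwise consistency of kernel regression estimate", *Ann. Statist.*, **12**, pp. 1570-1575.

Greblicki, W. and M. Pawlak (1987). "Necessary and sufficient consistency conditions for a recursive kernel regression estimate", *J. Multivariate Anal.*, **23**, pp. 67-76.

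Györfi, L. and G. Lugosi (1992). "Kernel density estimation from ergodic sample is not universally consistent", *Comput. Statist. Data Anal.*, **14**, pp. 437-442.

Huang, Y., X. Chen and W.B. Wu (2014). "Recursive nonparametric estimation for time series", *IEEE Trans. Inform. Theory*, **60**, pp. 1301-1312.

Khasminskii, R.Z. (1959). "On positive solutions of the equation $\mathfrak Au+Vu=0$", *Theory Probab. Appl.*, **4**, pp. 309-318.

Kochen, S. and C. Stone (1964). "A note on the Borel–Cantelli lemma", *Illinois J. Math.*, **8**, pp. 248-251.

Lovas, A. and M. Tukora (2026). "Robust nonparametric methods for α-mixing sequences via median-of-means", arXiv:2610.15974.

Nobel, A.B. (1999). "Limits to classification and regression estimation from ergodic processes", *Ann. Statist.*, **27**, pp. 262-273.

Prokhorov, Yu.V. (1959). "Some remarks on the strong law of large numbers", *Theory Probab. Appl.*, **4**, pp. 204-208.

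Roussas, G.G. and L.T. Tran (1992). "Asymptotic normality of the recursive kernel regression estimate under dependence conditions", *Ann. Statist.*, **20**, pp. 98-120.

Schafgans, M. and V. Zinde-Walsh (2026). "Multivariate kernel regression in vector and product metric spaces", arXiv:2601.03750.

Walk, H. (2001). "Strong universal pointwise consistency of recursive regression estimates", *Ann. Inst. Statist. Math.*, **53**, pp. 691-707.

Walk, H. (2010). "Strong laws of large numbers and nonparametric estimation", in *Recent Developments in Applied Probability and Statistics*, Physica-Verlag, pp. 183-214.

Yakowitz, S., L. Györfi, J. Kieffer and G. Morvai (1999). "Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences", *J. Multivariate Anal.*, **71**, pp. 24-41.
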